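\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newcommand{\XC}{\mathcal X}\newcommand{\YC}{\mathcal Y}\newcommand{\ZC}{\mathcal Z}
\newcommand{\FC}{\mathcal F}\newcommand{\PC}{\mathcal P}\newcommand{\UC}{\mathcal U}
\newcommand{\E}{\mathbb E}\newcommand{\RR}{\mathbb R}\newcommand{\FF}{\mathbb F}
\newcommand{\one}{\mathbf 1}\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{example*}{Example}
\newtheorem*{assumption}{Assumption (Reg)}
\numberwithin{equation}{section}

\title{Empirical Optimal Transport Adapts to Lower Complexity\\ under Limited Independence}
\author{Claude}
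\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The empirical optimal transport (OT) cost between two different measures converges at a rate dictated by the simpler one. This \emph{lower complexity adaptation} was derived for i.i.d.\ data from uniform convergence over dual potentials. We show that it survives where uniform convergence breaks down. Our main result holds for every bounded continuous cost on Polish spaces and every pair of measures. If $n$ identically distributed pairs of observations are $q$-wise independent with $q\ge 100/\eta$, the bias of the empirical OT cost exceeds that for $\lfloor n^{1-\eta}\rfloor$ i.i.d.\ pairs by at most $O(1/n)$. The order $1/\eta$ is optimal. Thus, i.i.d.\ rates carry over with an arbitrarily small loss in the exponent, although uniform deviations over the potentials can be as large as a negative power of $\log n$. If one space is finite-dimensional and the cost is Lipschitz, semi-concave, or H\"older on it, there is no loss. The i.i.d.\ rates then hold for any estimators that integrate each fixed bounded function $g$ with mean error $O(\|g\|_\infty n^{-1/2})$. This includes pairwise independent data and strong mixing with summable coefficients. The main proof projects the optimal assignment of a smaller i.i.d.\ sample onto its Hoeffding components of low degree. The projection preserves marginals and expected cost exactly, and non-negativity approximately.
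\end{abstract}

\section{Introduction}

Optimal transport (OT) compares probability measures through the cost of rearranging one into the other (see \citealt{villani} for the general theory). For measures $\mu$ and $\nu$ on Polish spaces $\XC$ and $\YC$ and a continuous cost $c\colon\XC\times\YC\to[0,1]$, the \emph{OT cost} is
\[
 T_c(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,\mathrm d\pi ,
\]
where $\Pi(\mu,\nu)$ is the set of couplings. In data analysis, one or both measures are replaced by the empirical measures $\hat\mu_n$ and $\hat\nu_n$ of observations $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. We write $\hat T_{c,n}$ for any of the estimators $T_c(\hat\mu_n,\nu)$, $T_c(\mu,\hat\nu_n)$, and $T_c(\hat\mu_n,\hat\nu_n)$.

Two methods dominate their analysis. If $\mu=\nu$ and $c$ is a power of a metric, one compares the measures on a sequence of partitions \citep{dudley,dss,blg,fg,wb}. This only involves variances of cell frequencies and therefore tolerates dependence. For instance, \citet{fg} treat $\rho$-mixing sequences and Markov chains.

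For $\mu\ne\nu$, sharp rates were obtained by bounding the error by the supremum of an empirical process over a class $\FC_c$ of dual potentials \citep{chizat,mnw}. \citet{hsm} noticed that this class and its counterpart $\FC_c^c$ on $\YC$ have equal uniform covering numbers. Their Theorem~2.2 states that, if
\begin{equation}\label{eq:entropy}
 \log\mathcal N(\eps,\FC_c,\|\cdot\|_\infty)\le K\eps^{-k}\qquad\text{for }0<\eps\le1,
\end{equation}
and if each of the two samples is i.i.d., then\footnote{The notation $a\lesssim b$ means $a\le Cb$ with a constant $C$ that does not depend on the sample size, the measures, or the estimators. We also write $\mu f=\int f\,\mathrm d\mu$, $t_-=\max(-t,0)$, and $[m]=\{1,\dots,m\}$.}
\begin{equation}\label{eq:hsm}
 \E\big|\hat T_{c,n}-T_c(\mu,\nu)\big|\lesssim r_k(n):=
 \begin{cases}n^{-1/2}&\text{if }k<2,\\ n^{-1/2}\log(1+n)&\text{if }k=2,\\ n^{-1/k}&\text{if }k>2,\end{cases}
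\end{equation}
whatever the dependence between the two samples. Condition \eqref{eq:entropy} holds with $k=d/\alpha$ if $\XC=[0,1]^d$ and the functions $c(\cdot,y)$ are uniformly $\alpha$-H\"older, $0<\alpha\le2$. Nothing is required of $\YC$. This principle is called \emph{lower complexity adaptation} (LCA). It has since been extended to unbounded costs \citep{sh} and entropic OT \citep{gh}.

\citet[Section~5]{hsm} ask whether their rates persist for dependent observations and for other estimators. For $\beta$-mixing data, the dual method remains available through the maximal inequalities of \citet{dm}, who apply them to Wasserstein distances. However, that method has to control exponentially many potentials at once. If only small groups of observations are independent, the required uniform bound is false (Proposition~\ref{prop:dual}). A simple case suggests that the OT cost may nevertheless behave well.

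\begin{example*}
Let $\XC$ have $I$ elements and suppose that a map $\YC\to\XC$ transports $\nu$ optimally to $\mu$. Apply the same map to $\hat\nu_n$. The resulting cost is a sample mean, and the resulting marginal differs from $\mu$ by the error of one fixed histogram with $I$ cells. Pairwise independence controls both terms and bounds the bias of $T_c(\mu,\hat\nu_n)$ by $\sqrt{I/n}$.
\end{example*}

Our main result needs no assumption on the complexity of either space. Call random variables \emph{$q$-wise independent} if any $q$ or fewer of them are independent. This is a much weaker property than independence: $n$ such bits can be generated from $O(q\log n)$ coin flips \citep{abi}. Suppose that the pairs $(X_i,Y_i)$ are $q$-wise independent with a common law, and let $B(m)$ be the bias of the two-sample estimator for $m$ \emph{independent} pairs with that law. We prove (Theorem~\ref{thm:transfer}) that
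\begin{equation}\label{eq:intro}
 \E\,T_c(\hat\mu_n,\hat\nu_n)-T_c(\mu,\nu)\le B\big(\lfloor n^{1-\eta}\rfloor\big)+\frac{C_\eta}{n}\qquad\text{if }q\ge\frac{100}{\eta},\quad 0<\eta<1 .
\end{equation}
The constant depends on $\eta$ alone, and the statement is false for $q<1/(4\eta)$. Since \eqref{eq:intro} holds for each individual problem, it transfers every upper bound on the mean i.i.d.\ error, however it was obtained. In particular, \eqref{eq:entropy} implies the rate $r_k(n^{1-\eta})$.

For the Lipschitz, semi-concave, and H\"older settings of \citet{hsm}, we obtain more. Arbitrary random probability measures $\tilde\mu$ and $\tilde\nu$, with any joint law, attain the full rate $r_k(n)$ as soon as
\begin{equation}\label{eq:weak}
 \sup_{\|g\|_\infty\le1}\E|\tilde\mu g-\mu g|+\sup_{\|g\|_\infty\le1}\E|\tilde\nu g-\nu g|\lesssim n^{-1/2},
\end{equation}
where the suprema stand \emph{outside} the expectations (Theorem~\ref{thm:regular}). For H\"older costs on a cube, a converse determines the worst-case error of every estimator of $\nu$ up to a logarithmic factor (Proposition~\ref{prop:converse}). For $k<2$, unbiased estimators, and unique potentials, we also obtain an asymptotically linear expansion (Theorem~\ref{thm:linear}).

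The proof of \eqref{eq:intro} adapts ideas from lower bounds for linear programs. The decomposition of a non-negative function into restrictions with bounded marginals comes from \citet{goos} and \citet{kmr}, and \citet{bcr} combine such decompositions with low-degree truncation. We also use an elementary form of the level inequalities of \citet{kllm}. Matchings under limited independence were studied by \citet{an} for random graphs with $q$-wise independent edges. Theorem~\ref{thm:regular} combines the partition method with the parametrization of \citet{minty}, which has been used in OT by \citet{mpw} and \citet{cpt}. Dyadic bounds and remainder estimates also enter the recent work of \citet{kw} on minimax estimation of Wasserstein distances.

Section~\ref{sec:limited} treats limited independence, and Section~\ref{sec:app} treats arbitrary estimators. Section~\ref{sec:disc} lists what remains open. The appendices contain the positivity estimate behind \eqref{eq:intro} and the construction of the partitions.

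\section{LCA under Limited Independence}\label{sec:limited}

Throughout, $\XC$ and $\YC$ are Polish and $c\colon\XC\times\YC\to[0,1]$ is continuous. Other bounded costs reduce to this case by an affine change.

\subsection{Duality and Low-Degree Projections}

Let $f^c(y)=\inf_x\,[c(x,y)-f(x)]$, and define the transform of a function on $\YC$ in the same way. The class $\FC_c$ consists of all $f=f^{cc}$ with $\|f\|_\infty\le 1$ and $\|f^c\|_\infty\le1$, and $\FC_c^c=\{f^c: f\in\FC_c\}$. Kantorovich duality (\citealt[Theorem~5.10]{villani}; \citealt[Section~2.1]{hsm}) reads
\begin{equation}\label{eq:duality}
 T_c(\mu,\nu)=\max_{f\in\FC_c}\ \mu f+\nu f^c .
\end{equation}
In particular, $T_c$ is jointly convex. A maximizer $f$ defines the \emph{reduced cost} $\bar c(x,y)=c(x,y)-f(x)-f^c(y)\in[0,3]$. For random probability measures $\tilde\mu$ and $\tilde\nu$, we have
\begin{equation}\label{eq:split}
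 T_c(\tilde\mu,\tilde\nu)-T_c(\mu,\nu)=\ell+T_{\bar c}(\tilde\mu,\tilde\nu),\qquad \ell:=(\tilde\mu-\mu)f+(\tilde\nu-\nu)f^c .
\end{equation}
Since $T_{\bar c}\ge0$, it follows that
\begin{equation}\label{eq:bias}
 \E\big|T_c(\tilde\mu,\tilde\nu)-T_c(\mu,\nu)\big|\le \E\,T_c(\tilde\mu,\tilde\nu)-T_c(\mu,\nu)+2\,\E|\ell| .
\end{equation}
It therefore suffices to exhibit couplings that are cheap on average.

Let $P$ be a probability measure on a Polish space $\ZC$, and let $\E_j$ integrate the $j$-th coordinate of $\ZC^m$ against $P$. A bounded measurable $F\colon\ZC^m\to\RR$ is the sum of its \emph{Hoeffding components}
\[
 F_S:=\prod_{j\in S}(\mathrm{id}-\E_j)\prod_{j\notin S}\E_j\,F,\qquad S\subset[m],
\]
which are orthogonal in $L^2(P^m)$. We write $F^{=s}$ and $F^{\le s}$ for the sums over $|S|=s$ and $|S|\le s$. Given observations $Z_{ji}\sim P$ with $j\in[m]$ and $i\in[b]$, let $\xi_j=\frac1b\sum_i\delta_{Z_{ji}}$ be the empirical measure of the $j$-th \emph{block}, and set
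\[
 UF:=\int F\,\mathrm d(\xi_1\otimes\dots\otimes\xi_m).
\]
If $F=F^{\le s}$ and the observations are $2s$-wise independent, orthogonality gives
\begin{equation}\label{eq:second}
 \E(UF)^2=\sum_S b^{-|S|}\|F_S\|_2^2 .
\end{equation}
We will also use the following fact: conditionally on $j$ members of a $q$-wise independent family, the others are almost surely $(q-j)$-wise independent with unchanged marginals.

Truncation does not preserve non-negativity. The key estimate says that averaging over blocks almost restores it, uniformly in $m$. It is proved in Appendix~\ref{app:pos}.

\begin{proposition}[Approximate positivity]\label{prop:pos}
Let $p\ge2$ be even, let $b\ge2$, and let the $Z_{ji}\sim P$ be $5p$-wise independent. Then every measurable $F\colon\ZC^m\to[0,1]$ satisfies
\[
 \E\big(UF^{\le 2p}\big)_-\le C_p\,b^{-p/8},
\]
where $C_p$ depends only on $p$.
\end{proposition}

\subsection{LCA: Primal Perspective}

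Now let $\ZC=\XC\times\YC$ and $P\in\Pi(\mu,\nu)$. If $\mu_m^*$ and $\nu_m^*$ are the marginal empirical measures of $m$ independent draws from $P$, we define
\[
 B(m):=\E\,T_c(\mu_m^*,\nu_m^*)-T_c(\mu,\nu)\ge0 .
\]

\begin{theorem}[Transfer principle]\label{thm:transfer}
Let $0<\eta<1$ and $q\ge100/\eta$. Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)\sim P$ are $q$-wise independent. Then, for all integers $1\le m\le n^{1-\eta}$,
\begin{align*}
 \E\,T_c(\hat\mu_n,\hat\nu_n)-T_c(\mu,\nu)&\le B(m)+C_\eta n^{-1},\\
 \E\big|T_c(\hat\mu_n,\hat\nu_n)-T_c(\mu,\nu)\big|&\le B(m)+C_\eta n^{-1}+4n^{-1/2},
\end{align*}
where $C_\eta$ depends only on $\eta$.
\end{theorem}

A natural coupling of $\hat\mu_n$ and $\hat\nu_n$ is the average of the optimal assignments of subsamples of size $m$. Its cost is out of reach, because an assignment depends on $m$ observations at once. We therefore truncate the assignment before averaging.

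\begin{proof}
The second bound follows from the first and \eqref{eq:bias}, since $\E\ell^2\le4/n$. For the first, let $p$ be the least even integer with $p\ge16/\eta$, so that $q\ge5p+2$. Put $b=\lfloor n/m\rfloor\ge n^\eta/2$. After enlarging $C_\eta$, we may assume $b\ge2$. By convexity, $T_c(\hat\mu_n,\hat\nu_n)$ is at most the average of the empirical costs of all subsamples of size $mb$. It suffices to treat one such subsample. Arrange it in $m$ blocks of size $b$, and denote its empirical marginals by $\hat\mu$ and $\hat\nu$.

For $z=((x_j,y_j))_{j\le m}\in\ZC^m$, let $(F_{jl}(z))_{j,l\le m}$ be the lexicographically first permutation matrix that minimizes $\sum_{j,l}c(x_j,y_l)F_{jl}$. Define the random signed measure
\[
 \gamma:=\frac1m\sum_{j,l=1}^m\int F_{jl}^{\le2p+2}(z)\,\delta_{(x_j,y_l)}\ \mathrm d(\xi_1\otimes\dots\otimes\xi_m)(z).
\]

\emph{Marginals.} Truncation is linear and fixes constants. Hence all rows and columns of $(F_{jl}^{\le2p+2})$ sum to one, and $\gamma$ has marginals $\hat\mu$ and $\hat\nu$. If $\hat f\in\FC_c$ is optimal for these two measures, then
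\begin{equation}\label{eq:signed}
 T_c(\hat\mu,\hat\nu)=\int\big(\hat f(x)+\hat f^c(y)\big)\,\mathrm d\gamma\le\int c\,\mathrm d\gamma+3\,\gamma_-(\ZC),
\end{equation}
where $\gamma_-$ is the negative part of $\gamma$.

\emph{Cost.} The function $c(x_j,y_l)F_{jl}^{\le2p+2}(z)$ is a sum of functions of at most $2p+4\le q$ coordinates. Its mean can thus be computed under $P^m$. Moreover, $c(x_j,y_l)$ is orthogonal to all components of degree greater than two. Therefore,
\begin{equation}\label{eq:cost}
 \E\int c\,\mathrm d\gamma=\frac1m\sum_{j,l}\int c(x_j,y_l)F_{jl}(z)\,\mathrm dP^m(z)=T_c(\mu,\nu)+B(m).
\end{equation}

\emph{Negative part.} Fix $j$ and $l$, and write $F=F_{jl}$ and $J=\{j,l\}$. Let $U'$ average over the blocks outside $J$. The $(j,l)$-th integral in $\gamma$ is an average of point masses with weights $U'\big[F^{\le2p+2}(Z_J,\cdot)\big]$, where $Z_J$ consists of one observation from each block in $J$. For fixed $z_J$,
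\[
 F^{\le2p+2}(z_J,\cdot)=\big(F(z_J,\cdot)\big)^{\le2p}+R(z_J,\cdot),\qquad R:=\sum_{|S|\le2p+2,\ |S\setminus J|>2p}F_S .
\]
Given $Z_J$, the observations in the other blocks are $5p$-wise independent. Proposition~\ref{prop:pos} applies to the first term. Since $5p\ge4p+4$, equation \eqref{eq:second} applies to the second and gives $\E\big(U'R(Z_J,\cdot)\big)^2\le b^{-2p}\|R\|_2^2\le b^{-2p}$. Summing over $j$ and $l$, we obtain
\[
 \E\,\gamma_-(\ZC)\le m\,(C_p+1)\,b^{-p/8}\le (C_p+1)\,2^{p/8}\,n^{-1}.
\]
Together with \eqref{eq:signed} and \eqref{eq:cost}, this proves the theorem.
\end{proof}

\begin{corollary}[General LCA under limited independence]\label{cor:lca}
Assume \eqref{eq:entropy} and the hypotheses of Theorem~\ref{thm:transfer}. Then
\[
 \E\big|\hat T_{c,n}-T_c(\mu,\nu)\big|\lesssim r_k(n^{1-\eta}),
\]
with a constant that depends only on $k$, $K$, and $\eta$. For a one-sample estimator, only the sample it uses has to be $q$-wise independent.
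\end{corollary}

\begin{proof}
In the two-sample case, bound $B(\lfloor n^{1-\eta}\rfloor)$ by \eqref{eq:hsm}. For $T_c(\hat\mu_n,\nu)$, adjoin an i.i.d.\ sample from $\nu$ that is independent of the $X_i$. Jensen's inequality gives $\E\,T_c(\hat\mu_n,\nu)\le\E\,T_c(\hat\mu_n,\hat\nu_n)$, and \eqref{eq:bias} applies. The remaining case is symmetric.
\end{proof}

Our lower bounds use a standard construction (cf.\ \citealt{abi}). For $t=q\lceil\log_2(n+1)\rceil$, there are vectors $w_1,\dots,w_n\in\FF_2^t$ any $q$ of which are linearly independent. Indeed, one can write $(1,a,\dots,a^{q-1})$ in binary for $n$ distinct elements $a$ of the field with $2^{t/q}$ elements. If $G$ is a uniform random binary matrix with $t$ columns, then $Gw_1,\dots,Gw_n$ are uniform and $q$-wise independent.

\begin{example}[The order of independence is optimal]\label{ex:sharp}
Fix $q\ge2$ and $\eta<1/(4q)$, and put $N=\lceil n^{1-1/(4q)}\rceil$. Let $\mu$ be uniform on $\XC=[N]\times\{0,1\}$. On $\YC=\{0\}\cup[N]$, let $\nu(0)=3/4$ and $\nu(a)=1/(4N)$ for $a\in[N]$. Set $c(x,0)=0$ and $c(x,a)=\one\{x\ne(a,1)\}$. Then, for all $\mu'$ and $\nu'$,
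\[
 T_c(\mu',\nu')=\sum_{a=1}^N\max\big(\nu'(a)-\mu'(a,1),0\big).
\]
Thus $T_c(\mu,\nu)=0$. For $P=\mu\otimes\nu$, Chernoff's bound gives $B(m)\le2Ne^{-m/(CN)}$. Hence $B(\lfloor n^{1-\eta}\rfloor)\le1/n$ for large $n$.

Now draw the $Y_i$ and the first coordinates of the $X_i$ independently. Suppose that $n_a$ of these first coordinates equal $a$. Generate the corresponding second coordinates by the construction above, with $n_a$ in place of $n$ and a matrix with one row, independently for each $a$. The pairs $(X_i,Y_i)\sim P$ are then $q$-wise independent. All bits for the label $a$ vanish with probability at least
\[
 \E(2n_a+2)^{-q}\ge(2n/N+2)^{-q}\ge4^{-q}n^{-1/4}.
\]
Consequently, $\E\,T_c(\hat\mu_n,\hat\nu_n)\ge4^{-q-1}n^{-1/4}$, and both bounds of Theorem~\ref{thm:transfer} fail for large $n$.
\end{example}

\subsection{LCA: Dual Perspective}

We next show that Corollary~\ref{cor:lca} cannot be obtained from uniform convergence over the potentials. The same construction shows that, unlike in \eqref{eq:hsm}, a condition on the joint law of the two samples is needed.

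\begin{proposition}[Failure of uniform convergence]\label{prop:dual}
Let $k>0$ and $q,n\ge2$, and put $\lambda=(q\lceil\log_2(n+1)\rceil)^{-2/k}$. There are finite spaces, a cost satisfying \eqref{eq:entropy} with $K$ depending only on $k$, and two samples, each $q$-wise independent on its own, such that almost surely
\[
 \sup_{g\in\FC_c^c}(\hat\nu_n-\nu)g\ge\frac\lambda2\qquad\text{and}\qquad T_c(\hat\mu_n,\hat\nu_n)-T_c(\mu,\nu)\ge\frac\lambda4 .
\]
\end{proposition}

For large $q$, Corollary~\ref{cor:lca} gives a polynomial rate for $T_c(\mu,\hat\nu_n)$ with this very sample.

\begin{proof}
Take $t$ and $w_i$ as above, so that $\lambda=t^{-2/k}$. Let $\mu=\nu$ be uniform on $\XC=\YC=\FF_2^{2t}$, and set $c(x,y)=\lambda\one\{\langle x,y\rangle=0\}$. Every $f\in\FC_c$ takes values in $[f(0)-\lambda,f(0)]$, and its non-empty superlevel sets form a chain of subspaces. Hence $f$ is constant on the layers of one of at most $2^{4t^2}$ complete flags. Discretizing its values gives
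\[
 \log\mathcal N(\eps,\FC_c,\|\cdot\|_\infty)\le\log(3/\eps)+\one\{\eps<2\lambda\}\big(4t^2+2t\log(3\lambda/\eps)\big)\le K\eps^{-k}.
\]
Let $G_0$ and $H_0$ be uniform $2t\times t$ matrices. Choose an invertible $A$, depending on them, with $(AH_0)^\top G_0=0$. Let $R$ be an independent uniform invertible matrix. Then $G=RG_0$ and $H=R^{-\top}AH_0$ are each uniform, and $H^\top G=0$. Put $X_i=Hw_i$ and $Y_i=Gw_i$.

Some $x\ne0$ is orthogonal to all $Y_i$, and $g=c(x,\cdot)\in\FC_c^c$ satisfies $(\hat\nu_n-\nu)g=\lambda/2$. Moreover, $c(X_i,Y_j)=\lambda$ for all $i$ and $j$, whereas $T_c(\mu,\nu)\le(\mu\otimes\nu)c\le3\lambda/4$.
\end{proof}

\section{Arbitrary Estimators and Examples}\label{sec:app}

We now let $\tilde\mu$ and $\tilde\nu$ be any random probability measures on $\XC$ and $\YC$. Their quality is measured by the \emph{histogram error}
\[
 \Delta_\mu(N):=\sup_{A_1,\dots,A_N}\ \E\sum_{a=1}^N|\tilde\mu(A_a)-\mu(A_a)|\le 2,\qquad N\ge2,
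\]
where the supremum runs over deterministic Borel partitions of $\XC$, with empty cells allowed. We define $\Delta_\nu$ in the same way and put $\Delta=\Delta_\mu+\Delta_\nu$.

\begin{lemma}[Histogram bounds]\label{lem:hist}
Let $N\ge2$ and $s\ge1$ be integers.
\begin{enumerate}
\item[$(i)$] If measurable $h_1,\dots,h_N\ge0$ sum to one, then $\E\sum_a|(\tilde\mu-\mu)h_a|\le\Delta_\mu(N)$. In particular, $\Delta(2)$ equals the left side of \eqref{eq:weak}.
\item[$(ii)$] We have $\Delta_\mu(N)\le\sqrt{3N}\,\Delta_\mu(2)$ and $\Delta_\mu(sN)\le2s\,\Delta_\mu(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $(i)$, average over the partitions $A_a=\{h_1+\dots+h_{a-1}<t\le h_1+\dots+h_a\}$ with $t\in(0,1]$, and then consider $(1\pm g)/2$. For $(ii)$, the Cauchy--Schwarz and Khintchine inequalities give $\sum_a|v_a|\le\sqrt{3N}\,\E|\sum_a\sigma_av_a|$ for independent random signs $\sigma_a$. Apply this to $v_a=\tilde\mu(A_a)-\mu(A_a)$. Finally, $sN$ cells can be split into $2s$ groups of at most $N-1$ cells.
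\end{proof}

\subsection{Optimal Transport under General Costs}

Without any regularity of the cost, there is a transfer principle for all estimators, at a higher price than in Theorem~\ref{thm:transfer}.

\begin{proposition}[Transfer to arbitrary estimators]\label{prop:general}
Let $B(m)$ be defined with $P=\mu\otimes\nu$. With a universal constant $C$, for all $m\ge2$,
\[
 \E\big|T_c(\tilde\mu,\nu)-T_c(\mu,\nu)\big|\le B(m)+C\Delta_\mu(m),
\]
and likewise for $T_c(\mu,\tilde\nu)$. Under \eqref{eq:entropy} with $k>2$ and \eqref{eq:weak}, both errors are $\lesssim n^{-1/(k+2)}$.
\end{proposition}

\begin{proof}
The mean of the optimal assignment between $\mu_m^*$ and $\nu_m^*$ is a coupling of $\mu$ and $\nu$ with cost $T_c(\mu,\nu)+B(m)$. It is dominated by $m\,\mu\otimes\nu$. Choose its density $\kappa\in[0,m]$ so that $\int\kappa(x,y)\,\mathrm d\nu(y)=1$ for every $x$, and write $\theta=\tilde\mu-\mu$. The measure $\kappa\,\tilde\mu\otimes\nu$ has first marginal $\tilde\mu$, and its second marginal has $\nu$-density $1+\theta\kappa(\cdot,y)$. By \eqref{eq:duality} and Lemma~\ref{lem:hist},
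\[
 \E\,T_c(\tilde\mu,\nu)\le T_c(\mu,\nu)+B(m)+\Delta_\mu(2)+\E\int|\theta\kappa(\cdot,y)|\,\mathrm d\nu(y).
\]
Draw $y_1,\dots,y_m\sim\nu$ independently of each other and of $\tilde\mu$. Put $h_a=\kappa(\cdot,y_a)/m$ and $H_a=h_a\prod_{s\ne a}(1-h_s)$. Then $\sum_aH_a\le1$ and $\E[H_a\mid y_a]=(1-1/m)^{m-1}h_a$. The last term in the display therefore equals
\[
 \sum_a\E|\theta h_a|\le e\sum_a\E|\theta H_a|\le e\,\Delta_\mu(m+1).
\]
The first claim follows from \eqref{eq:bias} and Lemma~\ref{lem:hist}. For the second, minimize $m^{-1/k}+\sqrt{m/n}$.
\end{proof}

\subsection{Optimal Transport under Lipschitz, Semi-Concave, and H\"older Costs}

\begin{assumption}
We have $\XC=\bigcup_{i=1}^Ig_i(\UC_i)$ for maps $g_i\colon\UC_i\to\XC$, and one of the following holds with some $L\ge1$.
\begin{enumerate}
\item[(a)] Each $\UC_i$ is a metric space that can be covered by at most $L\eps^{-k}$ balls of radius $\eps$ for $0<\eps\le1$, where $k>0$. All functions $c(g_i(\cdot),y)$ are $L$-Lipschitz.
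\item[(b)] Each $\UC_i$ lies in the ball of radius $L$ in $\RR^d$, and $k=d/\alpha$ with $1<\alpha\le2$. For all $u\in\UC_i$ and $y\in\YC$, there is $v\in\RR^d$ with $\|v\|\le L$ such that
\[
 c(g_i(u'),y)\le c(g_i(u),y)+\langle v,u'-u\rangle+L\|u'-u\|^\alpha\qquad\text{for all }u'\in\UC_i .
\]
\end{enumerate}
\end{assumption}

This covers the four settings of \citet[Section~3]{hsm}. Finite spaces, Lipschitz costs, and H\"older costs with $\alpha\le1$ fall under (a). Lipschitz semi-concave costs ($\alpha=2$) and H\"older costs with $\alpha>1$ fall under (b).

\begin{theorem}[LCA for arbitrary estimators]\label{thm:regular}
Under Assumption \textup{(Reg)}, for any joint law of $\tilde\mu$ and $\tilde\nu$,
\begin{equation}\label{eq:regular}
 \E\big|T_c(\tilde\mu,\tilde\nu)-T_c(\mu,\nu)\big|\lesssim\sum_{j\ge1}2^{-j/k}\Delta(2^j),
\end{equation}
with a constant that depends only on $I$, $L$, $k$, and, in case \textup{(b)}, $\alpha$. In particular, \eqref{eq:weak} implies the rate $r_k(n)$.
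\end{theorem}

\begin{proof}
Replacing $\mu$ and $\nu$ by $\E\tilde\mu$ and $\E\tilde\nu$ changes $T_c(\mu,\nu)$ by at most $\Delta(2)$ and at most doubles $\Delta$. We may thus assume that the estimators are unbiased.

Let $\pi$ be an optimal coupling of $\mu$ and $\nu$. It is concentrated on $\Gamma=\{\bar c=0\}$. For $z=(x,y)$ and $z'=(x',y')$ in $\Gamma$,
\begin{equation}\label{eq:cross}
 D(z,z'):=c(x,y')+c(x',y)-c(x,y)-c(x',y')=\bar c(x,y')+\bar c(x',y)\ge\bar c(x,y')\ge0 .
\end{equation}
For any $J$, Lemma~\ref{lem:flat} provides nested partitions $\PC_0=\{\Gamma\},\PC_1,\dots,\PC_J$ with $|\PC_j|\le C2^j$, such that $D\le C2^{-j/k}$ within each cell of $\PC_j$. Lift the estimators by setting
\[
 \xi=\tilde\mu(\mathrm dx)\,\pi(\mathrm dy\mid x)\qquad\text{and}\qquad\zeta=\tilde\nu(\mathrm dy)\,\pi(\mathrm dx\mid y).
\]
Both measures have mean $\pi$ and are therefore almost surely concentrated on $\Gamma$. By Lemma~\ref{lem:hist}, $V_j=\sum_{A\in\PC_j}|\xi(A)-\zeta(A)|$ satisfies $\E V_j\lesssim\Delta(2^j)$.

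Couple $\xi$ and $\zeta$ by matching as much mass as possible within the cells of $\PC_J$, then within those of $\PC_{J-1}$, and so on. The mass left after level $j$ is $V_j/2$. The image of this coupling under $(z,z')\mapsto(x,y')$ belongs to $\Pi(\tilde\mu,\tilde\nu)$. By \eqref{eq:cross}, for every $\tau>0$,
\[
 T_{\min(\bar c,\tau)}(\tilde\mu,\tilde\nu)\lesssim2^{-J/k}+\sum_{j=1}^J\min(\tau,2^{-j/k})\,V_j .
\]
Taking expectations and letting $J\to\infty$ yields
\begin{equation}\label{eq:trunc}
 \E\,T_{\min(\bar c,\tau)}(\tilde\mu,\tilde\nu)\lesssim\sum_{j\ge1}\min(\tau,2^{-j/k})\,\Delta(2^j).
\end{equation}
Now take $\tau=3$ and use \eqref{eq:split} with $\E|\ell|\le\Delta(2)$. The last claim follows from $\Delta(2^j)\lesssim\min(1,\sqrt{2^j/n})$.
\end{proof}

\begin{example}[Dependent and weighted observations]\label{ex:dep}
We describe each case for $\mu$. The two estimators may be of different types and may depend on each other arbitrarily.
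\begin{enumerate}
\item[$(i)$] \emph{Pairwise mixing}: For $X_i\sim\mu$, let $a_{ij}=\sup_{A,A'}|\mathbb P(X_i\in A,X_j\in A')-\mu(A)\mu(A')|$. The covariance of $g(X_i)$ and $g(X_j)$ is at most $4a_{ij}\|g\|_\infty^2$. Hence \eqref{eq:weak} holds whenever $\sum_{i,j\le n}a_{ij}\lesssim n$. This includes pairwise independent data, as well as time series and random fields with summable strong mixing coefficients.
\item[$(ii)$] \emph{Importance sampling}: The self-normalized estimator based on $n$ independent draws from a proposal $\mu_0$ satisfies $\Delta_\mu(2)^2\le\frac4n\int(\mathrm d\mu/\mathrm d\mu_0)^2\,\mathrm d\mu_0$ \citep[Theorem~2.1]{agapiou}. Square-integrable weights therefore suffice.
\end{enumerate}
For instance, let $\XC$ be a compact $d$-dimensional $\mathcal C^2$ submanifold of a Euclidean space, $d\ge5$, and let $\YC$ be any compact subset of that space. The squared $2$-Wasserstein distance is then estimated at rate $n^{-2/d}$ in all of these cases.
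\end{example}

Small histogram errors are also necessary.

\begin{proposition}[Lower bound for every estimator]\label{prop:converse}
Let $\XC=[0,1]^d$, $0<\alpha\le2$, and $k=d/\alpha$. There is $L=L(d,\alpha)$ such that, for every $\YC$, $\nu$, and $\tilde\nu$,
\[
 S\lesssim\sup_{c,\,\mu}\ \E\big|T_c(\mu,\tilde\nu)-T_c(\mu,\nu)\big|\lesssim S\log(4/S),\qquad S:=\sup_{N\ge2}N^{-1/k}\Delta_\nu(N).
\]
Here, $\mu$ is arbitrary and $c$ ranges over the continuous costs in $[0,1]$ for which all $c(\cdot,y)$ have $\alpha$-H\"older norm at most $L$.
\end{proposition}

\begin{proof}
For the upper bound, the $j$-th term in \eqref{eq:regular} is at most $\min(S,2^{1-j/k})$. For the lower bound, fix a partition $A_1,\dots,A_N$ of $\YC$. Put $r=N^{-1/d}/4$ and choose $2r$-separated points $x_1,\dots,x_N\in\XC$. Let $\varphi$ be a fixed smooth function with values in $[0,1]$, supported in the open unit ball, with $\varphi(0)=1$. Set $\mu=\sum_a\nu(A_a)\delta_{x_a}$ and
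\[
 c(x,y)=r^\alpha\Big(1-\sum_a\varphi\big((x-x_a)/r\big)\one_{A_a}(y)\Big).
\]
The H\"older norms of $c(\cdot,y)$ are bounded independently of $N$, and every $\nu'$ satisfies $T_c(\mu,\nu')=\frac12r^\alpha\sum_a|\nu'(A_a)-\nu(A_a)|$. To make $c$ continuous, approximate the indicators in $L^1(\nu+\E\tilde\nu)$ by continuous functions with values in $[0,1]$. This changes the mean error arbitrarily little.
\end{proof}

If $\nu$ is atomless and $\tilde\nu$ is supported on at most $n$ points, then $\Delta_\nu(2n)\ge1$. Thus, for $d>2\alpha$, no dependence structure or weighting of $n$ points improves on the worst-case rate $n^{-\alpha/d}$.

\subsection{Distributional Limits}

For i.i.d.\ data in low dimensions, limit laws follow from Donsker properties of $\FC_c$ and $\FC_c^c$ \citep{hkms}. Bound \eqref{eq:trunc} can take the place of these properties.

\begin{theorem}[Linearization]\label{thm:linear}
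Let Assumption \textup{(Reg)} hold with $k<2$. Suppose that $f(x)+f^c(y)$ is the same function on $\operatorname{supp}\mu\times\operatorname{supp}\nu$ for all maximizers $f$ in \eqref{eq:duality}. If $\tilde\mu_n$ and $\tilde\nu_n$ are unbiased and satisfy \eqref{eq:weak}, then
\[
 T_c(\tilde\mu_n,\tilde\nu_n)-T_c(\mu,\nu)=(\tilde\mu_n-\mu)f+(\tilde\nu_n-\nu)f^c+o_{\mathbb P}(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
The members of $\FC_c$, composed with $g_i$, are bounded and uniformly Lipschitz on the totally bounded sets $\UC_i$. The $c$-transform is $1$-Lipschitz in the uniform norm. Hence $\FC_c$ and $\FC_c^c$ are compact. By \eqref{eq:weak} and a finite net, the dual objective converges uniformly on $\FC_c$ in probability.

Fix $\tau>0$. With probability tending to one, a maximizer $\tilde f$ for $(\tilde\mu_n,\tilde\nu_n)$ lies within $\tau/2$ of a maximizer for $(\mu,\nu)$. On this event,
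\[
 (\tilde f-f)(x)+(\tilde f^c-f^c)(y)\le\min(\bar c(x,y),\tau)\qquad\text{on }\operatorname{supp}\mu\times\operatorname{supp}\nu .
\]
The supports carry the estimators almost surely. Integration gives $T_{\bar c}(\tilde\mu_n,\tilde\nu_n)\le T_{\min(\bar c,\tau)}(\tilde\mu_n,\tilde\nu_n)$. By \eqref{eq:trunc}, the right side has mean at most $Cn^{-1/2}\sum_j2^{j/2}\min(\tau,2^{-j/k})$. Since $k<2$, the sum tends to zero with $\tau$. The claim follows from \eqref{eq:split}.
\end{proof}

For example, let $(X_i,Y_i)$ be a stationary sequence with summable strong mixing coefficients. Bounded functions of such a sequence obey the central limit theorem \citep{ibragimov}. Under the hypotheses of Theorem~\ref{thm:linear}, $\sqrt n\,(T_c(\hat\mu_n,\hat\nu_n)-T_c(\mu,\nu))$ therefore converges to a centered normal law. Its variance is the long-run variance of $f(X_i)+f^c(Y_i)$.

\section{Discussion}\label{sec:disc}

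The accuracy of empirical OT does not depend on uniform convergence over the potentials. For any bounded continuous cost, a bounded order of independence recovers the i.i.d.\ guarantees up to a small power of the sample size. Under Assumption (Reg), accuracy on fixed histograms recovers the known LCA rates in full.

Some gaps remain. Example~\ref{ex:sharp} shows that the loss in Theorem~\ref{thm:transfer} is needed when each problem is compared with its own i.i.d.\ version. It does not show that the loss is needed in the uniform bound of Corollary~\ref{cor:lca}. Similarly, for one pairwise independent sample and only \eqref{eq:entropy} with $k>2$, we do not know whether the exponent $1/(k+2)$ of Proposition~\ref{prop:general} can be raised to $1/k$. Finally, all of our statements concern bounded costs. It would be useful to combine them with the techniques of \citet{sh} for unbounded settings.

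\appendix

\section{Bounds on Low-Degree Projections}\label{app:pos}

In the two lemmas below, $\ZC$ is finite, all of its points have positive probability, and the coordinates of $z$ are independent. The constants do not depend on $\ZC$, $P$, or the number of coordinates. For $F=F^{=s}$, define
\[
 M(F):=\max_{J}\ \max_{z_J}\ \sum_{S\supset J}\E[F_S^2\mid z_J],
\]
where $J=\emptyset$ is allowed and contributes $\|F\|_2^2$. The first lemma is a crude Rosenthal inequality (see \citealt{glz} for sharp ones).

\begin{lemma}[Moment bound]\label{lem:moment}
If $F=F^{=s}$ and $r\ge2$ is even, then $\|F\|_r\le C_{r,s}M(F)^{1/2}$.
\end{lemma}

\begin{proof}
Let $z'$ be an independent copy of $z$, and put $G_S=\sum_{A\subset S}(-1)^{|A|}F_S(z'_A,z_{S\setminus A})$. Then $\E[G_S\mid z]=F_S$, and exchanging $z_j$ with $z_j'$ reverses the sign of $G_S$ if $j\in S$. Bonami's inequality \citep[Theorem~9.21]{odonnell} states that a polynomial of degree $s$ in independent random signs $\sigma_j$ has $L^r$ norm at most $(r-1)^{s/2}$ times its $L^2$ norm. Together with Jensen's inequality, it gives
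\[
 \E F^r\le\E\Big(\sum_SG_S\prod_{j\in S}\sigma_j\Big)^r\le(r-1)^{rs/2}\,\E\Big(\sum_SG_S^2\Big)^{r/2}.
\]
For any set $V$ of coordinates, sort the sets $S$ according to $S\cap V$ and use $G_S^2\le2^s\sum_AF_S(z'_A,z_{S\setminus A})^2$. This yields
\[
 \sum_S\E[G_S^2\mid z_V,z_V']\le2^{|V|}4^sM(F).
\]
Now expand the power $r/2$. Condition on the at most $rs/2$ coordinates that occur in all factors but the last, sum over the last factor, and repeat. The result is $\E(\sum_SG_S^2)^{r/2}\le(2^{rs/2}4^sM(F))^{r/2}$.
\end{proof}

Fix an even $p\ge2$ and $\Lambda\ge1$. Call a function $h$ \emph{spread} if $0\le h\le\Lambda^p$ and $\E[h\mid z_J]\le\Lambda^{|J|}$ for all $J$, including $J=\emptyset$. The next lemma is a level inequality in the spirit of \citet{kllm}.

\begin{lemma}[Components of spread functions]\label{lem:level}
Every spread $h$ satisfies $M(h^{=s})\le C_{p,s}\Lambda^{2s}$.
\end{lemma}

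\begin{proof}
We use induction on $s$, the case $s=0$ being clear. Let $1\le|J|\le s$ and fix $z_J$. For $A\subset J$, obtain $h^A$ from $h$ by fixing $z_A$ and integrating out the coordinates in $J\setminus A$. Then $\Lambda^{-|A|}h^A$ is a spread function of the coordinates outside $J$. The induction hypothesis gives
\[
 \Big(\sum_{S\supset J,\,|S|=s}\E[h_S^2\mid z_J]\Big)^{1/2}=\Big\|\sum_{A\subset J}(-1)^{|J\setminus A|}(h^A)^{=s-|J|}\Big\|_2\le C\Lambda^s .
\]
With $v=\|h^{=s}\|_2$, we thus have $M(h^{=s})^{1/2}\le\max(v,C\Lambda^s)$. Moreover, $\E h\le1$ and $h\le\Lambda^p$ imply $\|h\|_{p/(p-1)}\le\Lambda$. By H\"older's inequality and Lemma~\ref{lem:moment},
\[
 v^2=\E[h\,h^{=s}]\le\Lambda\,\|h^{=s}\|_p\le C\Lambda\max(v,\Lambda^s).
\]
Hence $v\le C\Lambda^s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
By \eqref{eq:second}, the quantity $\E(UF^{\le2p})_-$ is $1$-Lipschitz in $F\in L^2(P^m)$. We can approximate $F$ by its conditional expectations on products of finite partitions. We may therefore assume that $\ZC$ is finite and has no null points. Put $\Lambda=b^{1/4}$. Constants may depend on $p$.

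\emph{Step 1: Decomposition.} We follow the scheme of \citet{goos} and \citet{kmr}. Start with $R=F$. While $\E R>\Lambda^{-p}$, choose $J\subset[m]$ and $a\in\ZC^J$ with $|J|$ maximal subject to
\[
 \E[R\mid z_J=a]\ge\Lambda^{|J|}\,\E R .
\]
The empty set is admissible, and $R\le1$ forces $|J|\le p$. The function $h=R(a,\cdot)/\E[R\mid z_J=a]$ of the remaining coordinates has mean one and is bounded by $\Lambda^p$. It is spread by the maximality of $|J|$. Furthermore,
\[
 R\,\one\{z_J=a\}=w\,\chi\,h,\qquad\text{where}\quad w=\E\big[R\,\one\{z_J=a\}\big]\quad\text{and}\quad\chi=\frac{\one\{z_J=a\}}{P^J(a)} .
\]
Subtract this piece from $R$ and repeat. The support of $R$ shrinks each time, so the procedure ends with
\begin{equation}\label{eq:decomp}
 F=R+\sum_tw_t\chi_th_t,\qquad w_t\ge0,\quad\sum_tw_t\le1,\quad0\le R\le1,\quad\E R\le\Lambda^{-p}.
\end{equation}
By \eqref{eq:second}, the remainder satisfies $\E|UR^{\le2p}|\le\|R\|_2\le\Lambda^{-p/2}=b^{-p/8}$.

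\emph{Step 2: Spread functions.} Let $h$ be spread with mean one, and let $1\le s\le2p$. For fully independent observations, $Uh^{=s}$ is a function of degree exactly $s$. Its components are $b^{-s}h_S$, evaluated at one observation from each block in $S$. Consequently,
\[
 M(Uh^{=s})\le b^{-s}M(h^{=s})\le C\Lambda^{-2s}
\]
by Lemma~\ref{lem:level}. Let $r_s$ be the least even integer with $r_ss\ge p$. Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:mom}
 \E(Uh^{=s})^{r_s}\le C\Lambda^{-r_ss}.
\end{equation}
Since $r_ss\le4p$, the left side is unchanged if the observations are only $4p$-wise independent. For $p<s\le2p$, we conclude that $\E|Uh^{=s}|\le C\Lambda^{-p}$. Moreover, all real $t_1,\dots,t_p$ satisfy
\[
 \Big(1+\sum_{s=1}^pt_s\Big)_-\le\sum_{s=1}^p(p\,t_s)^{r_s},
\]
because the left side is at most $p\max_s|t_s|$ and vanishes unless this number exceeds one. Thus \eqref{eq:mom} also yields $\E(Uh^{\le p})_-\le C\Lambda^{-p}$.

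\emph{Step 3: Assembly.} Consider a piece $\chi h$ in \eqref{eq:decomp}. The factors depend on disjoint sets of coordinates, and $\chi$ has degree at most $|J|\le p$. Therefore,
\[
 (\chi h)^{\le2p}=\chi\,h^{\le p}+\sum_{s=p+1}^{2p}\chi^{\le2p-s}\,h^{=s}.
\]
The operator $U$ factorizes over disjoint sets of coordinates, and $U\chi\ge0$. Hence
\[
 \big(U(\chi h)^{\le2p}\big)_-\le U\chi\cdot\big(Uh^{\le p}\big)_-+\sum_{s=p+1}^{2p}U\big|\chi^{\le2p-s}\big|\cdot\big|Uh^{=s}\big| .
\]
We have $\|\chi\|_1=1$ and $\|\chi^{\le2p-s}\|_1\le\sum_{S\subset J}2^{|S|}\le3^p$. In each product, the first factor is an average of non-negative functions of at most $p$ observations. Given these observations, those in the blocks outside $J$ are $4p$-wise independent, so Step~2 applies to the second factor. It follows that $\E(U(\chi h)^{\le2p})_-\le C\Lambda^{-p}$. Summing over \eqref{eq:decomp} completes the proof.
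\end{proof}

\section{Partitions of Monotone Sets}

The next lemma shows that the support of an optimal coupling can be partitioned as economically as $\XC$ itself, no matter how large $\YC$ is. Case (b) uses a scale-dependent form of the change of variables of \citet{minty}. Recall the function $D$ from \eqref{eq:cross}.

\begin{lemma}[Partition bound]\label{lem:flat}
Let Assumption \textup{(Reg)} hold, and let $\Gamma\subset\XC\times\YC$ be a Borel set with $D\ge0$ on $\Gamma\times\Gamma$. For every $J$, there are Borel partitions $\PC_0=\{\Gamma\},\PC_1,\dots,\PC_J$, each refining the previous one, such that $|\PC_j|\le C2^j$ and $D\le C2^{-j/k}$ on $A\times A$ for all $A\in\PC_j$. The constant depends only on the parameters in \textup{(Reg)}.
\end{lemma}

\begin{proof}
We ignore measurability at first. For each $z=(x,y)\in\Gamma$, choose $i$ and $u$ with $g_i(u)=x$. In case (b), also choose a corresponding vector $v$. Since $D\le2$, we may treat each $i$ separately from level one on. We claim that there are a pseudometric $\rho$ and $\beta\ge1$ such that $D\lesssim\rho^\beta$ and, for every $j\ge1$, there is a net with at most $C2^j$ points and radius $C2^{-j/(k\beta)}$.

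In case (a), take the distance between $u$ and $u'$, and $\beta=1$. In case (b), write $a=u'-u$ and $e=v-v'$. Applying the assumption at $z$ and at $z'$ gives
\begin{equation}\label{eq:mono}
 0\le D(z,z')\le\langle e,a\rangle+2L\|a\|^\alpha .
\end{equation}
Hence $D\lesssim\rho^\beta$ for $\rho=\|a\|^{\alpha-1}+\|e\|$ and $\beta=\alpha/(\alpha-1)$. For $0<r\le1$, put $\lambda=r^{2-\alpha}/(8L)$ and $w=u-\lambda v$. By \eqref{eq:mono} and $r^{2-\alpha}\|a\|^\alpha\le r^2+\|a\|^2$,
\[
 \|w'-w\|^2=\|a+\lambda e\|^2\ge\tfrac12\|a\|^2+\lambda^2\|e\|^2-\tfrac12r^2 .
\]
Thus $\|w-w'\|\le r$ implies $\rho(z,z')\lesssim r^{\alpha-1}$. The points $w$ lie in a ball of radius $L+1$ in $\RR^d$, so the choice $r=2^{-j/d}$ proves the claim.

Send each point to a nearest point of the $J$-th net, and each point of the $(j+1)$-th net to a nearest point of the $j$-th net. The fibers of the composed maps form nested partitions. Summing a geometric series shows that the cells at level $j$ have $\rho$-diameter $\lesssim2^{-j/(k\beta)}$, which gives the bound on $D$.

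Since $D$ is continuous, this bound also holds on the closures of the cells in $\Gamma$. The closure of a cell is the union of the closures of its children. Making these closures disjoint, from the coarsest level to the finest, yields nested Borel partitions with the same bounds.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Agapiou et~al.(2017)]{agapiou}
Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., \& Stuart, A.~M. (2017). Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.}, 32, 405--431.

\bibitem[Alon et~al.(1986)]{abi}
Alon, N., Babai, L., \& Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms}, 7, 567--583.

\bibitem[Alon \& Nussboim(2008)]{an}
Alon, N. \& Nussboim, A. (2008). $k$-wise independent random graphs. In \emph{Proc. FOCS 2008}.

\bibitem[Boissard \& Le~Gouic(2014)]{blg}
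Boissard, E. \& Le~Gouic, T. (2014). On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 50, 539--563.

\bibitem[Brown-Cohen \& Raghavendra(2020)]{bcr}
Brown-Cohen, J. \& Raghavendra, P. (2020). Extended formulation lower bounds for refuting random CSPs. In \emph{Proc. SODA 2020}.

\bibitem[Carlier et~al.(2023)]{cpt}
Carlier, G., Pegon, P., \& Tamanini, L. (2023). Convergence rate of general entropic optimal transport costs. \emph{Calc. Var. Partial Differential Equations}, 62, 116.

\bibitem[Chizat et~al.(2020)]{chizat}
Chizat, L., Roussillon, P., L\'eger, F., Vialard, F.-X., \& Peyr\'e, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{Adv. Neural Inf. Process. Syst.}, 33, 2257--2269.

\bibitem[Deb \& Mukherjee(2024)]{dm}
Deb, N. \& Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

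\bibitem[Dereich et~al.(2013)]{dss}
Dereich, S., Scheutzow, M., \& Schottstedt, R. (2013). Constructive quantization: approximation by empirical measures. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49, 1183--1203.

\bibitem[Dudley(1969)]{dudley}
Dudley, R.~M. (1969). The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 40--50.

\bibitem[Fournier \& Guillin(2015)]{fg}
Fournier, N. \& Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 707--738.

\bibitem[Gin\'e et~al.(2000)]{glz}
Gin\'e, E., Lata{\l}a, R., \& Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser.

\bibitem[G\"o\"os et~al.(2016)]{goos}
G\"o\"os, M., Lovett, S., Meka, R., Watson, T., \& Zuckerman, D. (2016). Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 45, 1835--1869.

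\bibitem[Groppe \& Hundrieser(2023)]{gh}
Groppe, M. \& Hundrieser, S. (2023). Lower complexity adaptation for empirical entropic optimal transport. arXiv:2306.13580.

\bibitem[Hundrieser et~al.(2022)]{hsm}
Hundrieser, S., Staudt, T., \& Munk, A. (2022). Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.

\bibitem[Hundrieser et~al.(2024)]{hkms}
Hundrieser, S., Klatt, M., Munk, A., \& Staudt, T. (2024). A unifying approach to distributional limits for empirical optimal transport. \emph{Bernoulli}, 30, 2846--2877.

\bibitem[Ibragimov(1962)]{ibragimov}
Ibragimov, I.~A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.}, 7, 349--382.

\bibitem[Kato \& Wang(2026)]{kw}
Kato, K. \& Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

\bibitem[Keevash et~al.(2024)]{kllm}
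Keevash, P., Lifshitz, N., Long, E., \& Minzer, D. (2024). Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.}, 37, 245--279.

\bibitem[Kothari et~al.(2017)]{kmr}
Kothari, P.~K., Meka, R., \& Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{Proc. STOC 2017}.

\bibitem[Manole \& Niles-Weed(2021)]{mnw}
Manole, T. \& Niles-Weed, J. (2021). Sharp convergence rates for empirical optimal transport with smooth costs. arXiv:2106.13181.

\bibitem[McCann et~al.(2012)]{mpw}
McCann, R.~J., Pass, B., \& Warren, M. (2012). Rectifiability of optimal transportation plans. \emph{Canad. J. Math.}, 64, 924--934.

\bibitem[Minty(1962)]{minty}
Minty, G.~J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 341--346.

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

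\bibitem[Staudt \& Hundrieser(2023)]{sh}
Staudt, T. \& Hundrieser, S. (2023). Convergence of empirical optimal transport in unbounded settings. arXiv:2306.11499.

\bibitem[Villani(2008)]{villani}
Villani, C. (2008). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Weed \& Bach(2019)]{wb}
Weed, J. \& Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2620--2648.

\end{thebibliography}
\end{document}
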